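# A SHORT CONVERGENCE PROOF FOR DISTRIBUTED RELATIVELY SMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounds on the cost attained by stochastic mirror descent are usually derived from a three-point lemma for the proximal step, followed by a cancellation of divergences between consecutive iterates. We prove the guarantee of Jegnell and Vlaski for federated mirror descent without either step. Subtracting the scaled cost from the proximity function gives one fixed convex function. Its tangent inequality and a one-line noise estimate then yield the result. The proof is self-contained, loses nothing in the constants, and covers twice the original range of step-sizes. Two examples show that the remaining conditions on the parameters cannot be dropped.

***Index Terms*—** Relative smoothness, mirror descent, federated learning, gradient noise, convergence analysis.

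## 1. INTRODUCTION AND RELATED WORKS

Suppose that $K$ agents hold differentiable costs $J_k:\mathbb{R}^M\to\mathbb{R}$, and jointly seek a minimizer $w^o$, assumed to exist, of their average:

$$J(w)\triangleq\frac1K\sum_{k=1}^K J_k(w) \tag{1}$$

For any differentiable function $f$, denote the gap between $f$ and its tangent at $x$ by:

$$D_f(y,x)\triangleq f(y)-f(x)-\nabla f(x)^{\mathsf T}(y-x) \tag{2}$$

In relatively smooth optimization [1, 2], one assumes $\nu D_h\le D_J\le\delta D_h$ for a differentiable proximity function $h:\mathbb{R}^M\to\mathbb{R}$. Here $h$ is taken to be 1-strongly convex:

$$D_h(y,x)\ge\frac12\|y-x\|^2 \tag{3}$$

Jegnell and Vlaski [3] study federated mirror descent with step-size $\mu$ in this setting, under a gradient noise condition with parameters $\beta$ and $\sigma$ (Assumption 1 below). With $\gamma\triangleq1-\mu\nu+2\mu^2\beta^2$, their main result [3, Theorem 1] reads:

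$$\min_{n=0,\ldots,i}\mathbb{E}J(\boldsymbol w_n)-J(w^o)\le\frac{D_h(w^o,w_0)}{\mu\sum_{n=0}^{i-1}\gamma^{-n}}+\mu\sigma^2 \tag{4}$$

Two conditions are implicit in this statement. The proof in [3] takes $\mu\le\frac1{2\delta}$, and the passage from its last inequality to (4) requires $\gamma\le1$. Our purpose is to give a simpler proof of (4). It applies whenever $\mu\le\frac1\delta$ and $0<\gamma\le1$.

### 1.1. Earlier Proofs

The argument in [3] extends the deterministic one of [2]. It rewrites the recursion as a minimization problem, invokes the three-point property [4], and splits the noise term by Young's inequality. Together with relative smoothness, this produces three multiples of $D_h(\boldsymbol w_i,\boldsymbol w_{i-1})$, which must be balanced against one another.

The closest analyses for noise of uniformly bounded variance are those of Hanzely and Richtárik [5] and Chewi [6, Sec. 12.1]. The first rests on the three-point property, and the second on a relative growth lemma that plays the same role. In [5], the noise is controlled by comparing the iterate with its noise-free counterpart, which permits $\mu\le\frac1\delta$. We borrow this comparison, and our larger step-size range is due to it. The recursions in [7, 8] use other notions of variance, and control a Bregman divergence or a modified cost rather than the left-hand side of (4).

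We work instead with the function $h-\mu J$, which also has precedents. Its convexity is the form in which relative smoothness appears in [1], and it underlies the known link between Bregman methods and the difference-of-convex algorithm [9]. Closest to our computation is an identity of Azizan and Hassibi [10], which subtracts the *sampled* loss from $h$. In the absence of noise, our relation (15) follows from that identity. With noise, their choice calls for a convexity condition on every sample, and controls the sampled loss at a point that depends on the same sample. Subtracting the *aggregate* cost avoids both obstacles and leaves the noise in a single inner product.

## 2. PROBLEM AND ALGORITHM FORMULATION

The algorithm of [3] starts from a deterministic $w_0$. At iteration $i$, a set $\mathcal L_i$ of $L$ distinct agents is drawn uniformly and independently of the past. Each of them takes a mirror step along its own gradient, and the server averages the results in the mirror domain. With random quantities in boldface, this amounts to:

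$$\nabla h(\boldsymbol w_i)=\nabla h(\boldsymbol w_{i-1})-\frac{\mu}{L}\sum_{k\in\mathcal L_i}\nabla J_k(\boldsymbol w_{i-1}) \tag{5}$$

The recursion is well defined because $\nabla h$ is a bijection. It is onto since, for every $\theta$, the function $h(w)-\theta^{\mathsf T}w$ is coercive by (3), and hence has a minimizer. To see that it is one-to-one, add (3) to the same bound with $x$ and $y$ exchanged. This gives $\|x-y\|^2\le(\nabla h(x)-\nabla h(y))^{\mathsf T}(x-y)$, and therefore:

$$\|x-y\|\le\|\nabla h(x)-\nabla h(y)\| \tag{6}$$

Each $\boldsymbol w_i$ takes finitely many values, so all expectations below are finite.

## 3. ANALYSIS

### 3.1. Modeling Conditions

Partial participation perturbs the gradient by:

$$\boldsymbol s_i\triangleq\frac1L\sum_{k\in\mathcal L_i}\nabla J_k(\boldsymbol w_{i-1})-\nabla J(\boldsymbol w_{i-1}) \tag{7}$$

Every agent is drawn with probability $\frac LK$, so that:

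$$\mathbb{E}\{\boldsymbol s_i\,|\,\boldsymbol w_{i-1}\}=0 \tag{8}$$

Our two assumptions are those of [3].

**Assumption 1 (Gradient Noise).** *There are constants $\beta,\sigma\ge0$ such that, for all $i\ge1$:*

$$\mathbb{E}\{\|\boldsymbol s_i\|^2\,|\,\boldsymbol w_{i-1}\}\le2\beta^2D_h(w^o,\boldsymbol w_{i-1})+\sigma^2 \tag{9}$$

**Assumption 2 (Relative Smoothness and Convexity).** *There are constants $\delta>0$ and $\nu\ge0$ such that, for all $x,y$:*

$$\nu D_h(y,x)\le D_J(y,x)\le\delta D_h(y,x) \tag{10}$$

### 3.2. Convergence Analysis

Let $0<\mu\le\frac1\delta$, and define:

$$\phi(w)\triangleq h(w)-\mu J(w) \tag{11}$$

Definition (2) is linear in $f$, so $D_\phi=D_h-\mu D_J$. Assumption 2 therefore gives:

$$0\le D_\phi(y,x)\le(1-\mu\nu)D_h(y,x) \tag{12}$$

In particular, $\phi$ lies above its tangents, and $\gamma\ge1-\mu\nu\ge0$. In terms of $\phi$, recursion (5) becomes:

$$\nabla h(\boldsymbol w_i)=\nabla\phi(\boldsymbol w_{i-1})-\mu\boldsymbol s_i \tag{13}$$

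The assumption and the algorithm now refer to the same function, and one can be substituted directly into the other. This is why the proof needs no proximal subproblem, no lemma about its minimizer, and no splitting by Young's inequality.

**Theorem 1 (Convergence of Federated Mirror Descent).** *Let Assumptions 1 and 2 hold, let $0<\mu\le\frac1\delta$, and set $\gamma=1-\mu\nu+2\mu^2\beta^2$. Then, for every $i\ge1$:*

$$\min_{n=1,\ldots,i}\mathbb{E}J(\boldsymbol w_n)-J(w^o)\le\frac{\gamma^iD_h(w^o,w_0)}{\mu\sum_{n=0}^{i-1}\gamma^{n}}+\mu\sigma^2 \tag{14}$$

*In particular, (4) holds whenever $0<\gamma\le1$.*

*Proof.* See Appendix A. □

Bound (14) places no restriction on $\gamma$. For every $\gamma>0$, its first term equals $D_h(w^o,w_0)/(\mu\sum_{n=1}^{i}\gamma^{-n})$. It therefore also recovers the last inequality in the original proof [3, Eq. (56)], including when $\gamma>1$.

## 4. NUMERICAL EXAMPLES

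Since (4) is stated in [3] without conditions on $\mu$ or $\gamma$, we verify that neither of ours can be omitted. Both examples are scalar, have $w^o=0$, and are evaluated exactly. The proof of Theorem 1 does not depend on them.

### 4.1. Step-Sizes Beyond $1/\delta$

Fix any $\mu>\frac1\delta$, and take $K=L=1$, $h(w)=\frac12w^2$, $J(w)=\frac\delta2w^2$ and $w_0=1$. Let $r=\min\{1,(1-\mu\delta)^2\}>0$. The assumptions hold with $\beta=\sigma=0$ and $\nu=(1-\frac r2)/\mu\in(0,\delta)$, which gives $\gamma=\frac r2\in(0,1)$.

The iterates are $w_n=(1-\mu\delta)^n$, so the left-hand side of (4) equals $\frac\delta2r^i$. The right-hand side is at most $\frac1{2\mu}(\frac r2)^{i-1}$, and (4) fails for large $i$. The step-size range in Theorem 1 is thus the largest possible.

### 4.2. The Case $\gamma>1$

Take $K=2$, $L=1$ and $h(w)=\frac12w^2+9\sqrt{1+w^2}$, with local costs $h(w)\pm6w^2$. Then $J=h$ and $\delta=\nu=1$. The noise is $\boldsymbol s_i=\pm12\boldsymbol w_{i-1}$, so by (3), Assumption 1 holds with $\beta=12$ and $\sigma=0$. Choose $\mu=\frac12$, for which $\gamma>1$, and $w_0=\sqrt8$. Direct evaluation gives:

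$$J(w_0)-J(0)=22,\qquad h'(w_0)=4w_0,\qquad D_h(0,w_0)=10$$

By (5), $h'(\boldsymbol w_1)$ equals $-4w_0$ or $8w_0$. As $h'$ is odd and strictly increasing, we have $|\boldsymbol w_1|\ge w_0$, and hence $J(\boldsymbol w_1)\ge J(w_0)$. For $i=1$, the left-hand side of (4) is therefore $22$, while the right-hand side is $20$. So (4) can fail for $\gamma>1$ even at $\mu=\frac1{2\delta}$, whereas (14) remains valid.

## 5. CONCLUSION

The convergence guarantee of [3] follows from the tangent inequality for $h-\mu J$, combined with the fact that gradient noise $\boldsymbol s_i$ moves the iterate by at most $\mu\|\boldsymbol s_i\|$. The argument relies on no external lemma and covers all step-sizes up to $\frac1\delta$, beyond which the guarantee is false in general.

## A. PROOF OF THEOREM 1

For every $n\ge1$:

$$\begin{aligned}
&D_h(w^o,\boldsymbol w_n)+\mu\big(J(\boldsymbol w_n)-J(w^o)\big)\\
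&\overset{(a)}{=}\phi(w^o)-\phi(\boldsymbol w_n)-\nabla h(\boldsymbol w_n)^{\mathsf T}(w^o-\boldsymbol w_n)\\
&\overset{(b)}{=}\phi(w^o)-\phi(\boldsymbol w_n)-\nabla\phi(\boldsymbol w_{n-1})^{\mathsf T}(w^o-\boldsymbol w_n)+\mu\boldsymbol s_n^{\mathsf T}(w^o-\boldsymbol w_n)\\
&\overset{(c)}{\le}D_\phi(w^o,\boldsymbol w_{n-1})+\mu\boldsymbol s_n^{\mathsf T}(w^o-\boldsymbol w_n)
\end{aligned} \tag{15}$$

Here $(a)$ uses the definitions of $D_h$ and $\phi$, and $(b)$ is the recursion (13). Step $(c)$ is the tangent inequality $\phi(\boldsymbol w_n)\ge\phi(\boldsymbol w_{n-1})+\nabla\phi(\boldsymbol w_{n-1})^{\mathsf T}(\boldsymbol w_n-\boldsymbol w_{n-1})$ from (12).

Let $\boldsymbol z$ solve $\nabla h(\boldsymbol z)=\nabla\phi(\boldsymbol w_{n-1})$. This point depends only on $\boldsymbol w_{n-1}$, and $\|\boldsymbol z-\boldsymbol w_n\|\le\mu\|\boldsymbol s_n\|$ by (6) and (13). Hence, by (8) and the Cauchy–Schwarz inequality:

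$$\mathbb{E}\,\boldsymbol s_n^{\mathsf T}(w^o-\boldsymbol w_n)=\mathbb{E}\,\boldsymbol s_n^{\mathsf T}(\boldsymbol z-\boldsymbol w_n)\le\mu\,\mathbb{E}\|\boldsymbol s_n\|^2 \tag{16}$$

Write $d_n\triangleq\mathbb{E}D_h(w^o,\boldsymbol w_n)$, and let $m$ denote the left-hand side of (14). Taking expectations in (15), and inserting (12), (16) and (9), we find for $n=1,\ldots,i$:

$$d_n+\mu m\le(1-\mu\nu)d_{n-1}+\mu^2\big(2\beta^2d_{n-1}+\sigma^2\big)=\gamma d_{n-1}+\mu^2\sigma^2 \tag{17}$$

Since $\gamma\ge0$, we may iterate to obtain:

$$0\le d_i\le\gamma^id_0-\mu\big(m-\mu\sigma^2\big)\sum_{n=0}^{i-1}\gamma^n \tag{18}$$

Solving for $m$ gives (14). For $\gamma>0$, the first term on the right of (14) is $\gamma$ times the first term on the right of (4). Including $n=0$ can only lower the minimum, so (4) follows when $0<\gamma\le1$. □

## B. REFERENCES

[1] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Mathematics of Operations Research*, vol. 42, no. 2, pp. 330–348, 2017.

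[2] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM Journal on Optimization*, vol. 28, no. 1, pp. 333–354, 2018.

[3] S. Jegnell and S. Vlaski, "Distributed relatively smooth optimization," Imperial College London.

[4] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," technical report, 2008.

[5] F. Hanzely and P. Richtárik, "Fastest rates for stochastic mirror descent methods," *Computational Optimization and Applications*, vol. 79, no. 3, pp. 717–766, 2021.

[6] S. Chewi, "Lectures on optimization," *available as arXiv:2605.07006*, 2026.

[7] R.-A. Dragomir, M. Even, and H. Hendrikx, "Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction," in *Proc. International Conference on Machine Learning*, 2021.

[8] H. Hendrikx, "Investigating variance definitions for mirror descent with relative smoothness," *available as arXiv:2404.12213*, 2024.

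[9] O. Faust, H. Fawzi, and J. Saunderson, "A Bregman divergence view on the difference-of-convex algorithm," in *Proc. International Conference on Artificial Intelligence and Statistics*, 2023.

[10] N. Azizan and B. Hassibi, "Stochastic gradient/mirror descent: Minimax optimality and implicit regularization," in *Proc. International Conference on Learning Representations*, 2019.
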